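# Absorbing walls can break energy localization and robust error estimates for implicit step-and-truncate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Yu obtained mesh-robust error estimates for implicit step-and-truncate (SAT) methods by confining the iterates to a ball of a one-sided energy. Their kinetic application is periodic in space. We give two obstructions to extending it to absorbing walls.

In a slab, we classify the one-sided energies that satisfy their initial bound and their propagation principle. We assume a convergent discretization, an even nonlinearity, particles moving in both directions, and control of the second velocity moment. Every such energy is then, in the continuum limit, equivalent to an $L^2$ norm with a velocity weight, and so controls no regularity. Under these assumptions, their three principles cannot hold together for a consistent discretization of the Vlasov–Poisson system.

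In a ball, the error estimate itself fails for a semilinear kinetic system with smooth solutions. In three dimensions, with step-dependent tolerances, the error on fine meshes tends to infinity while the data, the time step $\tau$, and the sum of all tolerances tend to zero. In dimension eleven this happens with the standard tolerance $C\tau^2$. We do not settle the error estimate for the standard tolerance in three dimensions.

## 1. Introduction

A discretized kinetic equation is a matrix differential equation whose rows represent position and whose columns represent velocity. Step-and-truncate (SAT) methods reduce its cost by compressing the matrix with an SVD after every time step. Rodgers, Dektor, and Venturi [9] analyzed explicit methods of this kind, and Rodgers and Venturi [10] analyzed implicit ones. The review [3] asks for error bounds whose constants survive mesh refinement.

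Hu and Yu [6] obtain such bounds by energy localization. They use energies in which each operator acts on only one side of the matrix, since SVD truncation cannot increase these. They require three properties, uniformly in the mesh:

1. the initial energy is bounded;
2. the vector field increases the energy at a bounded rate on an energy ball;
3. the vector field is one-sided Lipschitz on that ball.

The error is then bounded by a constant times the initial error, the consistency error, and the sum of the tolerances. They verify the three properties for reaction–diffusion equations and for the spatially periodic Vlasov–Poisson system.

Many kinetic problems have walls. An inflow condition couples position to velocity, so truncation does not preserve it. This difficulty is known. The review [3] describes remedies, and reports that strong enforcement of the condition is often unnecessary in practice. Uschmajew and Zeiser incorporated inflow conditions into dynamical low-rank approximation [12], and analyzed an explicit SAT finite volume method for transport with inflow [13]. For linear dissipative problems, $L^2$ contractivity already controls the accumulated truncation errors. For nonlinear problems one also needs localization, and we know of no earlier result that rules it out.

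Our first result concerns a slab. Free streaming with absorbing walls is bounded on spatial $H^s$ for $s<1/2$, so one might expect some energy of low positive order to survive. Theorem 3.6 shows that none does. Under the hypotheses listed in the abstract, the first two properties force the limit energy to be equivalent to $\iint\kappa(v)|f|^2\,dx\,dv$. For Vlasov–Poisson the third property then fails (Corollary 4.1). This restricts the method of proof, and does not by itself say that SAT diverges.

Our second result is a counterexample to the error estimate (Theorem 6.1 and Corollary 6.2). We consider free streaming in a ball of odd dimension $d\ge3$, with a population at rest that is driven by a power of the density. The data are smooth and change sign. The first truncation creates a jump at the wall. Later truncations make this jump travel as a spherical wave, which focuses at the center and gains a factor $\tau^{-(d-1)/4}$ in amplitude. The exact solution remains smooth and small. The failure disappears if either the truncation or the wall is removed.

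Several ingredients are classical. The two-moment, or $P_1$, closure of transport is a wave equation [1]. Waves can focus and lose boundedness [8]. Frequent projections replace a generator by its compression [4]. What we add is that the SVD itself selects this closure, and that the wall supplies the singularity from smooth compatible data while the discarded tails remain small.

Section 2 fixes the setting. Section 3 classifies the energies in a slab, and Section 4 treats Vlasov–Poisson. Section 5 constructs the focusing wave, Section 6 derives the lower bound on the error, and Section 7 concludes.

## 2. Step-and-truncate approximation with absorbing walls

### 2.1. Free streaming and its discretization

Let $D$ be an interval or a ball, and let $\mathcal V$ be a velocity set with a measure. Put
$$H_x=L^2(D),\qquad H_v=L^2(\mathcal V),\qquad H=H_x\otimes H_v.$$
Norms without subscripts are $L^2$ norms. Free streaming with zero inflow is the contraction semigroup
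$$S(t)f(x,v)=f(x-tv,v),$$
where $f$ is extended by zero outside $D$.

A discretization consists of finite-dimensional subspaces $H_h=H_{x,h}\otimes H_{v,h}\subset H$, with orthogonal projections $\mathcal P_h$, and linear operators $L_h$ on $H_h$. We call it *convergent* if
$$\sup_{h,\,t\ge0}\|e^{tL_h}\|<\infty,\qquad e^{tL_h}\mathcal P_hf\to S(t)f\quad(f\in H,\ t\ge0).\tag{2.1}$$
Upwind finite volumes are the standard example. Taking Laplace transforms in (2.1) gives
$$(I-\tau L_h)^{-1}\mathcal P_hf\to Rf:=\int_0^\infty e^{-s}S(\tau s)f\,ds.\tag{2.2}$$

### 2.2. Implicit SAT and the three principles

For $X_h'=F_h(X_h)$, implicit SAT with exact stage solves reads
$$\widehat Y^{n+1}=Y^n+\tau F_h(\widehat Y^{n+1}),\qquad Y^{n+1}=\mathcal T_{\theta_n}\widehat Y^{n+1}.\tag{2.3}$$
Here $\mathcal T_\theta$ is the truncated SVD of smallest rank whose tail has norm at most $\theta$. As in [6], the state $Y^0$ may be a truncation of $X_h(0)$.

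The one-sided energies of [6] can be written as
$$\mathcal E_h(Z)=\langle Z,(A_h\otimes I+I\otimes B_h)Z\rangle,\qquad A_h,B_h\ge\tfrac12I.$$
With constants independent of $h$, the three principles are:

- **(P1)** $\mathcal E_h(Y^0)\le q_0<Q^2$.
- **(P2)** $D\mathcal E_h(Z)[F_h(Z)]\le c_Q(1+\mathcal E_h(Z))$ whenever $\mathcal E_h(Z)\le Q^2$.
- **(P3)** $\langle Z-Z',F_h(Z)-F_h(Z')\rangle\le\mu_Q\|Z-Z'\|^2$ whenever $\mathcal E_h(Z),\mathcal E_h(Z')\le Q^2$.

Together with first-order consistency, they give [6, Section 5]
$$\max_{t_n\le T}\|Y^n-X_h(t_n)\|\le C\,\mathcal B,\qquad \mathcal B:=\|Y^0-X_h(0)\|+\tau+\sum_n\theta_n.\tag{2.4}$$
The constant is independent of the mesh, the ranks, and the tolerances.

## 3. Why one-sided energies cannot control regularity in a slab

Let $D=(0,1)$, and let $\mathcal V\subset\mathbb R$ be an open interval containing zero, with Lebesgue measure.

**Assumption 3.1.** The discretization is convergent, and the following hold.

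- (a) $F_h=L_h+N_h$, where $N_h(-Z)=N_h(Z)$.
- (b) The one-sided energies $\mathcal E_h$ satisfy (P1) and (P2). The initial states converge in $H$ to a function $f_0$ whose restrictions to $\{v>0\}$ and $\{v<0\}$ are both nonzero.
- (c) $\|v^2Z\|^2\le C\mathcal E_h(Z)$ uniformly in $h$.

Part (a) includes $N_h=0$ and all quadratic nonlinearities. Part (c) is automatic for bounded $\mathcal V$, and it holds for the Hermite energies of [6].

### 3.1. The limit energy

A *form* will mean a lower semicontinuous quadratic form with values in $[0,\infty]$ that dominates a positive multiple of the squared norm. We extend real forms to complex functions by $q(u_1+iu_2)=q(u_1)+q(u_2)$. We use two standard facts.

First, every sequence of nonnegative quadratic forms $q_h$ on a separable Hilbert space has a subsequence that $\Gamma$-converges to a lower semicontinuous quadratic form $q$ [2, Theorems 8.5 and 11.10]. This means that $q(u)\le\liminf q_h(u_h)$ whenever $u_h\to u$ in norm, and that $q_h(u_h)\to q(u)$ for at least one such *recovery sequence*.

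Second, a form is represented by a self-adjoint operator in the closure of its domain. The domain of this operator is dense in the form domain for the form norm [7, Theorem VI.2.1].

Extend the forms of $A_h$ and $B_h$ by $+\infty$ outside $H_{x,h}$ and $H_{v,h}$. Pass to a subsequence along which they $\Gamma$-converge to forms $a$ and $b$. For orthonormal bases $(u_j)$ of $H_x$ and $(w_j)$ of $H_v$, define
$$a^\otimes(f)=\sum_ja(\langle f,w_j\rangle_v),\qquad b^\otimes(f)=\sum_jb(\langle f,u_j\rangle_x),\qquad\mathcal E=a^\otimes+b^\otimes.$$
These sums are squared Hilbert–Schmidt norms, so they do not depend on the bases.

**Lemma 3.2 (Limit energy).** *Under Assumption 3.1, $\mathcal E_h$ $\Gamma$-converges to $\mathcal E$ along this subsequence. Moreover,*
$$\mathcal E(S(t)f)\le e^{\gamma t}\mathcal E(f),\qquad \gamma=c_Q(1+Q^{-2}).\tag{3.1}$$

*Proof.* The lower limit inequality follows from Fatou's lemma. If $f=\sum\sigma_ju_j\otimes w_j$ is an SVD, then
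$$\mathcal E(f)=\sum_j\sigma_j^2\bigl(a(u_j)+b(w_j)\bigr).\tag{3.2}$$
For a finite sum of finite energy, replace each factor by a recovery sequence. The cross terms in the discrete energy tend to zero, because each is a bounded number times an inner product of asymptotically orthogonal factors. This gives a recovery sequence for $f$. A diagonal argument covers infinite sums.

Apply (P2) to $Z$ and $-Z$ with $\mathcal E_h(Z)=Q^2$, and add the two inequalities. The terms with $N_h$ cancel. By homogeneity, $D\mathcal E_h(Z)[L_hZ]\le\gamma\mathcal E_h(Z)$ for every $Z$. Hence $\mathcal E_h(e^{tL_h}Z)\le e^{\gamma t}\mathcal E_h(Z)$. Inserting a recovery sequence and using (2.1) proves (3.1). ∎

### 3.2. Forms that tolerate shifts in both directions

For $y\in\mathbb R$, define the absorbing shift on $L^2(0,1)$ by $U_yu(x)=u(x-y)$, with zero extension. The next proof uses the averaging argument of Sz.-Nagy [11].

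**Lemma 3.3 (Bounded modulations).** *Let $q$ be a form on $L^2(J)$, where $J$ is an interval. Suppose $q(e^{i\xi x}u)\le Cq(u)$ for all $u$ and all $\xi\in\mathbb R$. Then there is a measurable $\kappa:J\to(0,\infty]$ such that*
$$C^{-1}q(u)\le\int\kappa|u|^2\le Cq(u).$$

*Proof.* The dual form $\sup_u\{2\operatorname{Re}\langle u,\varphi\rangle-q(u)\}$ equals $\langle G\varphi,\varphi\rangle$ for a bounded operator $G\ge0$. The hypothesis gives
$$C^{-1}G\le e^{-i\xi x}Ge^{i\xi x}\le CG.$$
Average over $|\xi|\le M$ and take a weak operator cluster point as $M\to\infty$. This operator satisfies the same bounds and commutes with every modulation. It is therefore multiplication by a bounded function $g\ge0$. Dualize again and put $\kappa=1/g$. ∎

**Lemma 3.4 (Shifts force the $L^2$ norm).** *Let $q$ be a form on $L^2(0,1)$ that is finite at some nonzero function. Suppose that, for some $\lambda\ge0$,*
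$$q(U_yu)\le e^{\lambda|y|}q(u)\qquad(y\in\mathbb R).\tag{3.3}$$
*Then $q(u)\le C\|u\|^2$ for every $u\in L^2(0,1)$.*

*Proof.* Let $\delta=1/n$ with $8\lambda\delta\le1$. The operator $U_{-\delta}U_\delta$ is multiplication by the indicator of $(0,1-\delta)$.

Suppose that $u',u''\in\operatorname{dom}q$ are supported in $(0,1-\delta)$ and $(1-\delta,1)$, respectively. Then $q(u')\le e^{2\lambda\delta}q(u'+su'')$ for every scalar $s$. Minimizing over $s$ gives $|q(u',u'')|^2\le2\lambda\delta\,q(u')q(u'')$. Hence
$$2|q(u',u'')|\le4\lambda\delta\,q(u')+\tfrac12q(u'').\tag{3.4}$$

Now push $u\in\operatorname{dom}q$ through the wall one cell at a time. Set $u_j=U_{(n-j)\delta}u$, so that $u_n=u$ and $u_0=0$. Split $u_j=u_j'+u_j''$ as above. Since $u_j'=U_{-\delta}u_{j-1}$ and $u_{j-1}=U_\delta u_j'$, the numbers $q(u_j')$ and $q(u_{j-1})$ agree up to a factor $e^{\lambda\delta}$. By (3.4),
$$e^{-9\lambda\delta}q(u_{j-1})+\tfrac12q(u_j'')\le q(u_j)\le e^{5\lambda\delta}q(u_{j-1})+\tfrac32q(u_j'').$$
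Iteration yields
$$\tfrac12e^{-9\lambda}\sum_{j=1}^nq(u_j'')\le q(u)\le\tfrac32e^{5\lambda}\sum_{j=1}^nq(u_j'').\tag{3.5}$$

The function $u_j''$ is a translate of the restriction of $u$ to the $j$th cell. These restrictions lie in $\operatorname{dom}q$, since the cutoffs $U_{-y}U_y$ preserve it. The sum in (3.5) is unchanged if $u$ is multiplied by a unimodular function that is constant on each cell. Approximate $e^{i\xi x}$ by such functions and let $n\to\infty$. Lower semicontinuity gives
$$q(e^{i\xi x}u)\le3e^{14\lambda}q(u).$$

By Lemma 3.3, $q$ is equivalent to $\int\kappa|u|^2$. Then (3.3) and Fubini's theorem give $\kappa(x')\le C\kappa(x)$ for almost every pair $(x,x')$. Since $\kappa$ is finite on a set of positive measure, it is bounded. ∎

### 3.3. Separating position from velocity

We next show that the spatial part of $\mathcal E$ satisfies (3.3). The velocity part could in principle hide growth of the spatial part. The proof bounds this exchange by the $L^2$ norm that is lost in a velocity average.

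**Lemma 3.5 (Separation).** *Under Assumption 3.1, there are $\beta,\lambda\ge0$ such that $q=a+\beta\|\cdot\|^2$ satisfies the hypotheses of Lemma 3.4.*

*Proof.* By (P1), $\mathcal E(f_0)<\infty$. By (3.2), the singular functions of $f_0$ lie in $\operatorname{dom}a$ and $\operatorname{dom}b$. In particular, $\operatorname{dom}a\ne\{0\}$. Assumption (c) passes to the limit, and applying it to a product gives
$$\|v^2w\|^2\le Cb(w).\tag{3.6}$$
Testing $S(t)(u\otimes w)$ against $u'\in H_x$ and using (3.1) gives
$$b(\varphi w)\le e^{\gamma t}\|u'\|^2\,\mathcal E(u\otimes w),\qquad\varphi(v)=\langle U_{tv}u,u'\rangle.\tag{3.7}$$

*Step 1: profiles with either drift.* Fix a real $u\in\operatorname{dom}a\setminus\{0\}$. By (3.7), the real algebra generated by the functions $\varphi\in C_0(\mathbb R)$, for all $t>0$ and real $u'$, multiplies $\operatorname{dom}b$ into itself. It vanishes at no point, as one sees by taking $u'=u$ and $t$ small.

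It also separates points. Otherwise $U_{tv}u=U_{tv'}u$ for some $v\ne v'$ and all $t>0$.

- If $vv'\ge0$ and $|v|<|v'|$, iteration gives $U_{tv'}u=U_{(v/v')^jtv'}u\to u$. Taking $t$ large gives $u=0$.
- If $v<0<v'$, let $\alpha=\min\operatorname{supp}u$. Then $u$ vanishes on $(\alpha+t|v|,\alpha+t|v|+tv')$ for all small $t$. This contradicts the definition of $\alpha$.

By the Stone–Weierstrass theorem, the algebra is dense in $C_0(\mathbb R)$.

Some right singular function of $f_0$ is nonzero on $\{v>0\}$, and some is nonzero on $\{v<0\}$. Therefore $\int v\,w^2\,dv$ takes both signs on $\operatorname{dom}b$. By (3.6), this quantity is continuous in the form norm. It thus takes both signs on the domain of the operator $B$ representing $b$.

*Step 2: a velocity average.* Fix a real unit vector $w\in\operatorname{dom}B$ with $\bar v=\int v\,w^2\,dv\ne0$. For real $u\in\operatorname{dom}a$, put $f=S(t)(u\otimes w)$ and
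$$M_tu=\langle f,w\rangle_v=\int w(v)^2\,U_{tv}u\,dv.$$
Then $a^\otimes(f)\ge a(M_tu)$. Expanding $b^\otimes(f-u\otimes w)\ge0$ gives
$$\begin{aligned}b^\otimes(f)&\ge2\langle f,u\otimes Bw\rangle-\|u\|^2b(w)\\&=\|u\|^2b(w)-2\iint w\,Bw\,(1-\cos tv\xi)\,|\hat u(\xi)|^2\,dv\,d\xi.\end{aligned}$$
Here $\hat u$ is the unitary Fourier transform of the zero extension of $u$.

Let $\chi$ be the characteristic function of the probability density $w^2$. The variance is finite and positive, $|\chi|<1$ away from zero, and $\chi$ vanishes at infinity. So $1-|\chi(\eta)|^2\ge c\min\{1,\eta^2\}$. Since $(1+v^2)w$ and $Bw$ lie in $L^2$, we can choose $\beta\ge b(w)$ such that
$$2\int|w\,Bw|\,(1-\cos v\eta)\,dv\le\beta\bigl(1-|\chi(\eta)|^2\bigr)\qquad(\eta\in\mathbb R).$$
Also $\|M_tu\|^2\le\int|\chi(t\xi)|^2|\hat u|^2\,d\xi$. It follows that
$$b^\otimes(f)\ge\|u\|^2b(w)-\beta\bigl(\|u\|^2-\|M_tu\|^2\bigr).$$
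Inserting both lower bounds in (3.1), we obtain
$$q(M_tu)\le e^{\gamma t}a(u)+\bigl[(e^{\gamma t}-1)b(w)+\beta\bigr]\|u\|^2\le e^{\gamma t}q(u).\tag{3.8}$$

*Step 3: iteration.* Let $V_1,V_2,\dots$ be independent with density $w^2$, and put $s_j=(t/n)(V_1+\dots+V_j)$. Then
$$M_{t/n}^nu(x)=\mathbb E\bigl[u(x-s_n)\,\mathbf 1\{x-s_j\in(0,1)\text{ for all }j\le n\}\bigr].$$
By the law of large numbers, $\max_{j\le n}|s_j-jt\bar v/n|\to0$ almost surely. Dominated convergence gives $M_{t/n}^nu\to U_{t\bar v}u$ for $u\in C_c(0,1)$. Contractivity extends this to all $u\in L^2$.

Now (3.8) and lower semicontinuity yield $q(U_{t\bar v}u)\le e^{\gamma t}q(u)$. Apply this to one profile of each drift, with a common $\beta$. ∎

### 3.4. Classification of the energies

**Theorem 3.6 (Only velocity weights survive).** *Under Assumption 3.1, every sequence of meshes $h\to0$ has a subsequence along which $\mathcal E_h$ $\Gamma$-converges to an energy satisfying*
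$$C^{-1}\iint\kappa(v)|f|^2\,dx\,dv\le\mathcal E(f)\le C\iint\kappa(v)|f|^2\,dx\,dv\qquad(f\in H).$$
*Here $\kappa:\mathcal V\to(0,\infty]$ is measurable and finite on a set of positive measure.*

*In particular, there are $r_0>0$ and a set $\Sigma\subset\mathcal V$ of positive measure with the following property. Every $f$ that vanishes outside $(0,1)\times\Sigma$ and satisfies $\|f\|\le r_0$ is an $L^2$ limit of states with $\mathcal E_h(Z_h)<Q^2$.*

*Proof.* Lemmas 3.4 and 3.5 give $a\le C\|\cdot\|^2$. In (3.7), take $u=u'=e^{-i\eta x/t}$. Then
$$\varphi(v)=e^{i\eta v}(1-t|v|)_+,\qquad b(\varphi w)\le Ce^{\gamma t}b(w).$$
Letting $t\to0$ gives $b(e^{i\eta v}w)\le Cb(w)$ for every $\eta$. Lemma 3.3 shows that $b$ is equivalent to a weight $\kappa$. Since $a^\otimes\le C\|\cdot\|^2\le C'b^\otimes$, the equivalence for $\mathcal E$ follows.

Because $\mathcal E(f_0)<\infty$, the set $\Sigma=\{\kappa\le M\}$ has positive measure for large $M$. Recovery sequences give the last assertion. ∎

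The energy balls therefore give no uniform $L^\infty$ bound, no uniform $H^s$ bound for any $s>0$, and no compactness. Conversely, every velocity weight defines an energy that is nonincreasing under $S(t)$.

Both directions of motion are needed. If all velocities are positive, then $\|f\|^2+\|\partial_xf\|^2$, restricted to $f(0,\cdot)=0$, is one-sided and nonincreasing.

## 4. The Vlasov–Poisson system

Let $\varpi$ be a smooth positive weight with $1/\varpi\in L^2(\mathcal V)$. The choice in [6] is $\varpi=\sqrt{1+v^2}$ on $\mathbb R$. For $g=\varpi f$, the system in the slab with zero inflow is
$$g_t+vg_x=E[g]\,\varpi\,\partial_v(g/\varpi),\qquad E[g]_x=\pm(\rho-\bar\rho),\qquad\int_0^1E[g]\,dx=0,$$
where $\rho=\int g/\varpi\,dv$ and $\bar\rho$ is its spatial mean. The field is linear in $g$, and $\|E[g]\|_\infty\le C\|g\|$.

For a real test function $z\in C_c^\infty((0,1)\times\mathcal V)$, the quadratic form of the linearization at $g$ is
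$$J(g,z)=-\iint E[z]\,\varpi^{-1}\partial_v(\varpi z)\,g-\iint E[g]\,\frac{\varpi'}{\varpi}\,z^2.$$
This is defined for every $g\in H$. Let $F_h=L_h+N_h$ with $N_h$ quadratic. We call it *consistent* if each such $z$ has approximations $z_h\to z$ for which
$$\langle z_h,DF_h(Z_h)z_h\rangle\to J(g,z)\qquad\text{whenever }Z_h\to g\text{ in }H.$$

**Corollary 4.1 (The three principles are incompatible).** *For a consistent discretization of this system satisfying Assumption 3.1, no mesh-independent $\mu_Q$ satisfies (P3).*

*Proof.* Suppose that (P3) holds. Differentiating it at an interior point of the energy ball gives $\langle z_h,DF_h(Z_h)z_h\rangle\le\mu_Q\|z_h\|^2$. By Theorem 3.6,
$$J(g,z)\le\mu_Q\|z\|^2$$
for every $g$ that vanishes outside $(0,1)\times\Sigma$ and has $\|g\|\le r_0$.

Choose test functions $z_0,\zeta$ with $\mathbf 1_\Sigma E[z_0]\zeta\ne0$, and set
$$z_j=z_0+j^{-1}\varpi\,\partial_v(\zeta\sin jv).$$
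These functions are bounded in $L^2$, have a common compact support, and satisfy $E[z_j]=E[z_0]$. Moreover,
$$\varpi^{-1}\partial_v(\varpi z_j)=-j\varpi\zeta\sin jv+O(1).$$
Taking the supremum over the admissible $g$ gives $\sup_gJ(g,z_j)\ge cj-C$. This is a contradiction for large $j$. ∎

## 5. SVD truncation turns transport into a focusing wave

From now on, $D$ is the unit ball in $\mathbb R^d$, with $d=2k+1\ge3$. The velocities are the unit sphere $\mathbb S$, with its uniform probability measure, and the point $0$, with unit mass. A state is a pair $(f,m)$, regarded as a single matrix in which $m$ is one column. For an even integer $p\ge4$, consider
$$f_t+\omega\cdot\nabla f=0,\qquad m_t=\rho^p,\qquad\rho=\int_{\mathbb S}f\,d\omega,\tag{5.1}$$
with zero inflow.

Set $c=d^{-1/2}$, $T=1/c$, and $\tau=T/N$. This section works without spatial discretization. Its implicit constants depend only on $d$ and on the functions fixed below.

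Let $\Pi$ be the orthogonal projection in velocity onto the span of $1,\omega_1,\dots,\omega_d$. On pairs, put $\Pi(f,m)=(\Pi f,m)$.

### 5.1. An incoming spherical front

Let $P$ be the Legendre polynomial of degree $k-1$, with $P(1)=1$. For a compactly supported profile $\phi$, and with $r=|x|$, define
$$\psi(t,x)=r^{1-k}\int_{-1}^1\phi(ct+rs)P(s)\,ds,\qquad K=\psi_t-\omega\cdot\nabla\psi.\tag{5.2}$$

Suppose first that $\phi$ is smooth. By Rodrigues' formula and $k-1$ integrations by parts, $\psi$ is a constant multiple of the plane-wave average
$$\int_{\mathbb S}\phi^{(k-1)}(ct+x\cdot e)\,de.$$
Thus $\psi$ is smooth and $\psi_{tt}=c^2\Delta\psi$. Since $\Pi(\omega_i\omega_j)=\delta_{ij}/d$, we obtain
$$K_t+\Pi(\omega\cdot\nabla K)=0.\tag{5.3}$$

Polar coordinates in the plane-wave average give
$$\hat\psi(t,\xi)=C_d|\xi|^{-k-1}\bigl(\hat\phi(|\xi|)e^{ict|\xi|}-(-1)^k\hat\phi(-|\xi|)e^{-ict|\xi|}\bigr).\tag{5.4}$$
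By Plancherel's theorem, $\|\psi_t(t)\|$ and $\|\nabla\psi(t)\|$, taken over $\mathbb R^d$, are positive multiples of
$$\|\phi(ct+\cdot)+(-1)^k\phi(ct-\cdot)\|\quad\text{and}\quad\|\phi(ct+\cdot)-(-1)^k\phi(ct-\cdot)\|,\tag{5.5}$$
respectively. In the same way,
$$\|\partial_{t,x}^jK(t)\|\lesssim\|\phi^{(j)}\|\qquad(j=0,1,2).\tag{5.6}$$
Formulas (5.4), (5.5), and the case $j=0$ of (5.6) extend to compactly supported $L^2$ profiles by density.

We now fix $\phi$ with the following properties:

- it is supported in $(1/2,1]$ and equals one on $[3/4,1]$;
- it is smooth except for its jump at $1$;
- it is orthogonal to all polynomials of degree at most $k$.

The last property is arranged by adding a smooth function supported in $(1/2,3/4)$.

**Lemma 5.1 (The front).** *The wave generated by this profile has the following properties.*

1. *For $0\le t\le T$, $K(t)$ is supported in $\overline D$. The restriction of $K(0)$ to $D\times\mathbb S$ is smooth up to the boundary, where $\psi_t(0,\cdot)=c$.*
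2. *The norms of $\nabla\psi(t)$ and of the positive and negative parts of $\psi_t(t)$ are bounded below by a positive constant on $[0,T]$.*
3. *If $0<1-ct<r<1/8$, then*
$$\psi_t(t,x)=-c\,r^{-k}P\Bigl(\frac{1-ct}{r}\Bigr).\tag{5.7}$$

*Proof.* For $r>1$ and $0\le ct\le1$, the integral in (5.2) covers the support of $\phi$. It vanishes by orthogonality. For $ct+r<1$, it does not reach the jump, and near $(t,r)=(0,0)$ it vanishes. This gives the smoothness of $K(0)$. As $r\uparrow1$, integration by parts gives $\psi_t(0,x)\to c\bigl(P(1)-\int\phi P'\bigr)=c$.

The profile has exactly one discontinuity and vanishes to the right of it. No translate of it is therefore even or odd, so both norms in (5.5) are positive. Since $\hat\phi(\eta)=O(|\eta|^{k+1})$, formula (5.4) shows that $\psi_t(t)$ has mean zero. Hence it takes both signs. Continuity in $L^2$ with respect to $t$ gives uniform lower bounds.

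In the region of part 3, formula (5.2) reduces to $\psi=r^{1-k}\int_{-1}^{(1-ct)/r}P(s)\,ds$. Differentiation gives (5.7). ∎

### 5.2. Projected backward Euler follows the front

With $R$ from (2.2), define
$$y^0=K(0),\qquad y^{n+1}=\Pi Ry^n,\qquad W^n=(I-\Pi)Ry^n.$$

**Lemma 5.2 (Tracking error and tails).** *For all sufficiently small $\tau$,*
$$\max_{n\le N}\|y^n-K(t_n)\|\lesssim\tau^{1/4},\qquad\sum_{n<N}\|W^n\|^2\lesssim\tau^{1/2}.\tag{5.8}$$

*Proof.* Let $\widetilde\phi$ be the convolution of $\phi$ with a mollifier of width $\sqrt\tau$ supported in $(-2\sqrt\tau,-\sqrt\tau)$. It has the same vanishing moments as $\phi$, and its support is compact in $(1/2,1)$. The associated wave $\widetilde K(t)$ is therefore smooth and compactly supported in $D$ for $0\le t\le T$. By (5.6),
$$\|K-\widetilde K\|\lesssim\tau^{1/4},\qquad\|\partial_{t,x}\widetilde K\|\lesssim\tau^{-1/4},\qquad\|\partial_{t,x}^2\widetilde K\|\lesssim\tau^{-3/4}.$$

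Write $\Lambda=\omega\cdot\nabla$. On smooth functions with compact support in $D$,
$$R=I-\tau R\Lambda=I-\tau\Lambda+\tau^2R\Lambda^2.$$
Together with (5.3) and Taylor's formula, this gives
$$\|(I-\Pi)R\widetilde K(t_n)\|\lesssim\tau^{3/4},\qquad\|g^n\|\lesssim\tau^{5/4},\tag{5.9}$$
where $g^n=\Pi R\widetilde K(t_n)-\widetilde K(t_{n+1})$.

The difference $e^n=y^n-\widetilde K(t_n)$ satisfies $e^{n+1}=\Pi Re^n+g^n$. Since $\Pi R$ is a contraction, $\|e^n\|\lesssim\tau^{1/4}$. This proves the first estimate.

By orthogonality,
$$\begin{aligned}\|(I-\Pi)Re^n\|^2&\le\|e^n\|^2-\|e^{n+1}-g^n\|^2\\&\le\|e^n\|^2-\|e^{n+1}\|^2+2\|e^{n+1}\|\,\|g^n\|.\end{aligned}$$
The sum over $n$ is $O(\tau^{1/2})$. The squares of the first quantity in (5.9) also sum to $O(\tau^{1/2})$. This proves the second estimate. ∎

### 5.3. The SVD selects this projection

Call a state *symmetric* if it is invariant under the simultaneous action of $O(d)$ on position and velocity. Both $R$ and $\Pi$ preserve symmetry.

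**Lemma 5.3 (Truncation of symmetric states).** *There are $\eta,\sigma_*>0$, depending only on $K$, with the following property. Let $\varepsilon>0$, and let $Z=(\varepsilon y,m)\in H$ be symmetric. Suppose that $m\ge\varepsilon$ and $\|\Pi y-K(t)\|\le\eta$ for some $t\in[0,T]$. Then $\Pi Z$ has rank $d+2$, and its nonzero singular values are at least $2\sigma_*\varepsilon$. If also*
$$\varepsilon\|(I-\Pi)y\|<\theta\le\sigma_*\varepsilon,\tag{5.10}$$
*then $\mathcal T_\theta Z=\Pi Z$.*

*Proof.* The velocity Gram operator $Z^*Z$ commutes with rotations. Spherical harmonics of different degrees carry inequivalent irreducible representations, so $Z^*Z$ commutes with $\Pi$. An SVD of $Z$ is thus the union of SVDs of $\Pi Z$ and $(I-\Pi)Z$.

The degree-one part has one singular value, of multiplicity $d$. For small $\eta$, it is $\gtrsim\varepsilon$ by the lower bound on $\|\nabla\psi\|$.

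The other two singular values of $\Pi Z$ are those of the pair of columns $(\rho,m)$, where $\rho=\varepsilon\int y\,d\omega$. For small $\eta$, Lemma 5.1 gives $\|\rho_\pm\|\gtrsim\varepsilon$ and $\|\rho\|\lesssim\varepsilon$. Let $\alpha^2+\beta^2=1$ and $s=\|\alpha\rho+\beta m\|$. Restricting to the set where the two summands have the same sign gives $s\gtrsim|\alpha|\varepsilon$. Next,
$$|\beta|\varepsilon\lesssim\|\beta m\|\le s+|\alpha|\,\|\rho\|\lesssim s.$$
Hence $s\gtrsim\varepsilon$, which determines $\sigma_*$.

Under (5.10), the leading $d+2$ singular terms form $\Pi Z$. The tail at rank $d+2$ is smaller than $\theta$, and the tail at any lower rank is larger than $\theta$. ∎

### 5.4. Smooth compatible initial data

**Lemma 5.4 (Initial data).** *There is a symmetric $f_0\in C^\infty(\overline D\times\mathbb S)$ such that*
$$\Pi f_0=K(0),\qquad\|(I-\Pi)f_0\|<\sigma_*,$$
*and $S(t)f_0$ is smooth on $[0,T]\times\overline D\times\mathbb S$.*

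*Proof.* Write $K(0)=\rho_0(r)+j_0(r)\mu$, where $\mu=\omega\cdot x/r$. Choose $g_0,g_1\in C_c^\infty(0,1)$ with $\Pi[g_0(\mu)]=1$ and $\Pi[g_1(\mu)]=\mu$. Each requirement consists of two independent moment conditions. Set
$$f_0=(1-\zeta(r))K(0)+\zeta(r)\bigl(\rho_0(r)g_0(\mu)+j_0(r)g_1(\mu)\bigr),$$
where $0\le\zeta\le1$ is smooth, equals one near $r=1$, and is supported in a thin layer. Then $\Pi f_0=K(0)$. The norm of $(I-\Pi)f_0$ tends to zero with the width of the layer.

The function $f_0$ vanishes near $\{|x|=1,\ \omega\cdot x\le0\}$. Backward characteristics leave the ball only through this set. Hence $f_0(x-t\omega,\omega)$, with zero extension, is smooth. ∎

## 6. Failure of the robust error estimate

### 6.1. Lower bounds on fine meshes

Discretize (5.1) by piecewise constant functions, and evaluate $\rho^p$ cell by cell. We allow any convergent transport operator $L_h$ that acts only on $f$ and for which $e^{tL_h}$ is a contraction in $L^\infty$, as for upwind finite volumes.

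The stage in (2.3) is then unique:
$$\widehat f=(I-\tau L_h)^{-1}f^n,\qquad\widehat m=m^n+\tau\widehat\rho^{\,p}.$$
In particular, selection of an incorrect root plays no part. For $0<\varepsilon\le1$, take
$$X_h(0)=\varepsilon\,\mathcal P_h(f_0,1),\qquad Y^0=\mathcal T_{\sigma_*\varepsilon}X_h(0).\tag{6.1}$$
The exact solutions are $O(\varepsilon)$ in every $C^j$ norm. The semidiscrete solutions are $O(\varepsilon)$ in $L^\infty$, uniformly in $h$.

**Theorem 6.1 (Focusing lower bound).** *Let $d\ge3$ be odd and $p\ge4$ even. There are $\tau_0,c_0,C>0$ such that the following holds for $\tau=T/N\le\tau_0$ and $0<\varepsilon\le1$. There are positive tolerances $\theta_n^*\le\sigma_*\varepsilon$, independent of $h$, with*
$$\sum_{n<N}\theta_n^*\le C\varepsilon\tau^{-1/4}.\tag{6.2}$$
*Run (2.3) from (6.1), with a discretization as above and any tolerances $\theta_n\in[\theta_n^*,\sigma_*\varepsilon]$. On all sufficiently fine meshes, the iterates have rank $d+2$ and satisfy*
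$$\max_{n\le N}\|\rho^n\|_\infty\ge c_0\,\varepsilon\tau^{-(d-1)/4},\tag{6.3}$$
$$\|Y^N-X_h(T)\|\ge c_0\bigl(\varepsilon\tau^{-(d-1)/4}\bigr)^p\tau^{(d+2)/4}-C\varepsilon.\tag{6.4}$$

*Proof.* Set $\theta_n^*=\varepsilon(\|W^n\|+\tau)$. By Lemma 5.2, $\theta_n^*\le\sigma_*\varepsilon$ for small $\tau$. The same lemma and the Cauchy–Schwarz inequality give (6.2).

*The iterates without spatial discretization.* Lemmas 5.3 and 5.4 give $Y^0=(\varepsilon y^0,\varepsilon)$. By Lemmas 5.2 and 5.3 and induction,
$$Y^n=(\varepsilon y^n,m^n),\qquad m^n=\varepsilon+\tau\sum_{j=1}^n(\rho^j)^p,\qquad\rho^j=\varepsilon\int y^j\,d\omega.$$
Here $m^n\ge\varepsilon$ because $p$ is even. All these functions are bounded for fixed $\tau$, since $R$ and $\Pi$ are bounded on $L^\infty$.

*Concentration.* Fix $\alpha\in(0,1)$ with $P\ge1/2$ on $[\alpha^2,1]$. For small $\delta$, consider the shell and the time indices
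$$\mathcal A=\{\delta<|x|<\delta/\alpha\},\qquad\mathcal N=\{n:\alpha\delta<1-ct_n<\delta\}.$$
By (5.7), $\|\psi_t(t_n)\|_{L^2(\mathcal A)}\gtrsim\delta^{-k+d/2}=\delta^{1/2}$ for $n\in\mathcal N$.

Take $\delta=M\sqrt\tau$, with $M$ a large fixed constant. The tracking error in (5.8) is then at most half of this lower bound. Consequently,
$$\Bigl(\frac1{|\mathcal A|}\int_{\mathcal A}(\rho^n)^2\Bigr)^{1/2}\gtrsim\varepsilon\delta^{-k}\qquad(n\in\mathcal N).\tag{6.5}$$
For small $\tau$ we have $\tau|\mathcal N|\gtrsim\delta$. By Jensen's inequality, the mean of $m^N$ over $\mathcal A$ is $\gtrsim\delta(\varepsilon\delta^{-k})^p$, with a constant that now depends on $p$. Therefore
$$\|m^N\|\gtrsim\delta^{1+d/2}(\varepsilon\delta^{-k})^p.\tag{6.6}$$

*Fine meshes.* Fix $\tau$ and $\varepsilon$. We claim that each discrete iterate converges in $H$ to the iterate above, and is bounded in $L^\infty$ uniformly in $h$.

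If this holds at step $n$, it holds for the next stage, by (2.2), the $L^\infty$ contraction, and the local Lipschitz continuity of $s\mapsto s^p$. The singular values of the stages then converge. The limit stage has a gap after its $(d+2)$nd singular value, and the tail inequalities in Lemma 5.3 are strict. For small $h$, the selected rank is therefore $d+2$, and the truncations converge.

A singular function of a state $Z$ with singular value $\sigma$ is bounded by $C\|Z\|_\infty/\sigma$. This gives the uniform $L^\infty$ bound after truncation. The same argument applies to the initial truncation, and the claim follows by induction.

Thus (6.5) and (6.6) hold on all sufficiently fine meshes, with smaller constants. Since $\delta\asymp\sqrt\tau$ and $\|X_h(T)\|\le C\varepsilon$, they imply (6.3) and (6.4). ∎

**Corollary 6.2 (No mesh-independent constant).** *For (5.1) with the data (6.1), the following hold as $\tau\to0$, on meshes that are sufficiently fine for each $\tau$. Here $\mathcal B$ is the quantity in (2.4).*

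1. *For $d=3$, $p=4$, the fixed datum $\varepsilon=1$, and $\theta_n=\theta_n^*$, the ratio of the error to $\mathcal B$ is $\gtrsim\tau^{-1/2}$.*
2. *For $d=3$, $p=6$, $\varepsilon=\tau^{2/7}$, and $\theta_n=\theta_n^*$, one has $\mathcal B\lesssim\tau^{1/28}$, while the error is $\gtrsim\tau^{-1/28}$.*
3. *For $d=11$, $p=8$, the constant tolerance $\theta=C_\theta\tau^2$, and $\varepsilon=\theta/\sigma_*$, one has $\mathcal B\lesssim\tau$, while the error is $\gtrsim\tau^{-3/4}$.*

*More generally, for the constant tolerance $\theta=\tau^q$ with $q>0$, and $\varepsilon=\theta/\sigma_*$, the error diverges whenever $d>4q+1$ and $p>(d+2)/(d-1-4q)$.*

*Proof.* The initial error is at most $\sigma_*\varepsilon$. Substitute the stated values in (6.2) and (6.4). ∎

**Remark 6.3 (The roles of truncation and of the wall).** Without truncation, backward Euler preserves the $L^\infty$ bound on $f$. The nonlinearity is then uniformly Lipschitz along the iterates. Since the exact solution is smooth, the error in the limit $h\to0$ is $O(\tau)$.

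Without the wall, take upwind differences on a uniform periodic grid and
$$\mathcal E_h(Z)=\|Z\|^2+\|\Delta_h^sZ\|^2,\qquad s\in\mathbb N,\quad s>d/4.$$
Transport is dissipative and commutes with $\Delta_h$. The discrete space $H^{2s}$ is an algebra embedded in $L^\infty$, uniformly in $h$. Hence (P2) and (P3) hold with constants $O(Q^{p-1})$. For small smooth data, [6, Section 5] then gives (2.4) on $[0,T]$ for all tolerances.

In the ball, changing the shape of the localized region cannot help. The error argument of [6] uses only the one-sided inequality between the stages and the comparison states. Take the untruncated iterates as comparison states, so that the defects vanish. A uniform one-sided constant on any region containing both sequences would contradict Corollary 6.2.

### 6.2. Energy acceptance in three dimensions

Corollary 6.2 does not cover the standard tolerance when $d=3$. Localization in a second-order energy nevertheless fails there, however small the tolerance is. The proof uses a trace obstruction at grazing velocities, of the kind known from kinetic regularity theory [5].

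**Proposition 6.4 (The first stage leaves every energy ball).** *Let $d\ge3$ be odd. Suppose that every $L^2$ limit of states with bounded energy $\mathcal E_h$ has its $f$ component in $L^2(\mathbb S;H^2(D))$. For any $0<\theta\le\sigma_*$, take (6.1) with $\varepsilon=\theta/\sigma_*$. Then, for every fixed $\tau>0$, the exact first stage satisfies $\mathcal E_h(\widehat Y^1)\to\infty$ as $h\to0$.*

*Proof.* The $f$ component of the stage converges to $\varepsilon z$, where $z=RK(0)$. Suppose that $z\in L^2(\mathbb S;H^2(D))$.

On the inflow boundary $\{\mu<0\}$, both $z$ and its tangential spatial derivatives vanish. The trace of $z+\tau\omega\cdot\nabla z=K(0)$ therefore gives
$$\tau\mu\,\partial_rz=c+j_0(1)\mu.$$
Since $1/\mu$ is not square integrable near $\mu=0$, this contradicts the trace theorem. ∎

For such an energy, the acceptance test of [6, Section 8] rejects the exact first stage on all sufficiently fine meshes, for any fixed trial step. The proposition makes no assertion about inexact stages.

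## 7. Conclusions

Absorbing walls limit energy localization for SAT in two ways. In a slab, under Assumption 3.1, the only one-sided energies that propagate uniformly are, in the continuum limit, equivalent to velocity weights. They are too weak for one-sided stability of the Vlasov–Poisson system. In a ball, truncation can create and focus a singularity that the exact solution does not have. For the semilinear system (5.1), this invalidates the mesh-robust error estimate.

Two questions are not settled here. The first is whether the error estimate holds for Vlasov–Poisson with walls by an argument that avoids one-sided energies. The second is whether it holds for (5.1) in three dimensions when every tolerance is $O(\tau^2)$.
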